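\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newcommand{\corr}{\mathit{corr}}
\newcommand{\poss}{\mathit{poss}}
\newcommand{\lead}{\mathit{lead}}

\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}

\title{Hardness of Uncertainty Reduction via a Single Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A community decides binary issues by majority vote, and some of its members are unsure which option serves them better. To guarantee the decisions that the majority truly prefers, a helper may educate some agents, exclude some agents, or arrange delegations. Alouf-Heffetz, Bulteau, Elkind, Talmon and Teh (IJCAI 2022) proved that all three tasks are NP-complete, even when the proposal space is one-dimensional. We give a simpler proof, in which one construction, starting from unrestricted three-dimensional matching, serves all three tasks. In the resulting instances every issue must be decided correctly, and all agents who have any uncertainty share the same true preferences.
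\end{abstract}

\section{Introduction}

A housing cooperative votes separately on each of several renovation plans, listed from the cheapest to the most expensive. Each member would gain from the plans in some price range, but may be unsure where that range begins and ends. A plan that benefits most members can therefore fail. The secretary could brief a few members, ask a few to stay at home, or suggest that the confused ones hand their votes to better-informed neighbors. How hard is it to use any one of these tools well?

Alouf-Heffetz et al.~\cite{ABETT22} formalized the three tasks as the problems EAP, DAP and CLD. Their main result (Theorems~1--3 of their paper) is that all three are NP-complete even if, as in our example, the proposals lie on a line and each agent is uncertain only around the two ends of her interval. We show that the three theorems have a short common explanation.

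\subsection{Our Contribution}

The original proof has three different constructions. For EAP, it first uses Vizing's theorem to reduce vertex cover on cubic graphs to vertex cover on a special class of edge-colored graphs. For DAP, it starts from the same class, doubles the proposals, and analyzes six families of agents. For CLD, it uses edge, vertex and sink gadgets, with eight agents per vertex whose delegations force one another.

We view each tool as a way of \emph{selecting} agents: those left uneducated, those left in the electorate, or those who receive delegated votes. We build $2q$ agents, each uncertain about exactly $B$ proposals, and let each proposal tolerate a prescribed number of uncertain selected agents. The tolerances add up to $qB$, so a selection of $q$ agents that respects them must meet all of them exactly. A perfect three-dimensional matching can be read off from these equalities. This argument is made once (Lemma~\ref{lem:fit}), and each theorem then follows by choosing the size of the majorities. The only outside result we use is the NP-completeness of three-dimensional matching.

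As in~\cite{ABETT22}, hardness holds in one dimension and when \emph{all} proposals must be decided correctly. In addition, every uncertain agent in our instances truly agrees with the majority on every proposal. On the other hand, our agents have long intervals of uncertainty. The original EAP and CLD reductions use at most three uncertain proposals per agent; this feature is not part of the theorems, and we do not reproduce it.

\subsection{Related Work}

The closest work is~\cite{ABETT22}, and we know of no other proof of the three theorems. From it we take the division into coding and balancing agents, the three kinds of balancing agents, and the idea of controlling removals by a pair of proposals with opposite correct outcomes. Marking one occurrence of each element of a matching instance adapts the `actual' and `dummy' copies in Garey and Johnson's reduction to \textsc{4-Partition}~\cite{GJ79}. Forcing equalities by a tight total is also standard for partition problems.

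Educating agents is related to multicover by unions of intervals, studied by van Bevern et al.~\cite{BCHKTW15}. Zhou et al.~\cite{ZRZTZ26} prove that partial multicover is hard for unit intervals, and they too exploit the fact that sets of equal size give a fixed total coverage. Amanatidis et al.~\cite{AFLMP23} study delegation by partly informed voters in a different, single-winner model.

\section{Preliminaries}\label{sec:prelim}

We recall the model of~\cite{ABETT22}. Throughout, $[k]=\{1,\dots,k\}$.

\paragraph{Voting instances}
An instance $I$ has finite sets $P$ of \emph{proposals} and $N$ of \emph{agents}. The \emph{belief} of agent $i$ consists of the set $P^+(i)$ of proposals that benefit her and the set $P^?(i)$ of proposals she is uncertain about. Their complements are $P^-(i)$ and $P^!(i)$. On $p\in P^!(i)$ she votes to approve if and only if $p\in P^+(i)$; on $p\in P^?(i)$ she may vote either way. For $\star\in\{+,-,?\}$, put $N^\star(p)=\{i\in N: p\in P^\star(i)\}$.

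\paragraph{Correct and possible outcomes}
The set $\corr(p,I)\subseteq\{0,1\}$ of \emph{correct} outcomes contains $1$ exactly when $|N^+(p)|\ge |N|/2$, and $0$ exactly when $|N^-(p)|\ge |N|/2$. The set $\poss(p,I)$ of \emph{possible} outcomes is defined in the same way from $N^+(p)\cup N^?(p)$ and $N^-(p)\cup N^?(p)$.

\paragraph{Proposal spaces}
An instance with proposals $p_1\prec\dots\prec p_m$ is \emph{one-dimensional} if each $P^+(i)$ is a possibly empty interval and, whenever $P^+(i)=\{p_j,\dots,p_k\}$, the set $P^?(i)$ is a union of two intervals. The first must be empty or meet $\{p_{j-1},p_j\}$, and the second must be empty or meet $\{p_k,p_{k+1}\}$.

\paragraph{Algorithmic challenges}
There are three ways to turn $I$ into a new instance $I'$. \emph{Educating} agent $i$ makes $P^?(i)$ empty. \emph{Removing} her deletes her from $N$. For \emph{delegation}, agent $i$ is willing to delegate to agent $j$ if
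\begin{enumerate}
\item[(D1)] they vote alike on every proposal in $P^!(i)\cap P^!(j)$, and
\item[(D2)] $|P^!(i)|<|P^!(j)|$.
\end{enumerate}
In a \emph{delegation graph}, each agent has at most one outgoing arc, which leads to an agent she is willing to delegate to. The graph is acyclic by (D2). The sink reachable from $i$, possibly $i$ herself, is her \emph{guru}, and in $I'$ each agent has the belief of her guru.

We say that $p$ is \emph{secured} if $\poss(p,I')\subseteq\corr(p,I)$. Under education, $\corr(p,I)=\corr(p,I')\subseteq\poss(p,I')$, so this means $\poss(p,I')=\corr(p,I')$, which is called being \emph{safe} in~\cite{ABETT22}.

\begin{tcolorbox}
\textbf{Input}: An instance $I$, a target $\lambda\in\mathbb N$ and, for EAP and DAP, a budget $\kappa$.\\
\textbf{Question}: Can at least $\lambda$ proposals be secured
\begin{itemize}
\item by educating at most $\kappa$ agents? \hfill \textsc{Educating Agents Problem (EAP)}
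\item by removing at most $\kappa$ agents? \hfill \textsc{Denying Access Problem (DAP)}
\item by a delegation graph? \hfill \textsc{Constrained Liquid Democracy (CLD)}
\end{itemize}
\end{tcolorbox}

\section{Intractability Results}\label{sec:NP}

All three problems are in NP: given the chosen agents or the delegation graph, we can compute $I'$ and count the secured proposals.

For hardness we reduce from \textsc{3-Dimensional Matching}, which is NP-complete~\cite{Karp72}. Its input is a set of triples $T\subseteq[n]^3$, $n\ge1$. It asks for a \emph{perfect matching}, that is, a subset of $T$ in which each $v\in[n]$ occurs exactly once in each coordinate. We may assume that each $v$ occurs in each coordinate of $T$ at least once, since otherwise the answer is no. Put $q=|T|$ and $B=9n+3$.

\paragraph{Proposals and types}
There are $4B$ proposals $p_{h,j}$, with $h\in[4]$ and $j\in[B]$. Their order, and the set $G$ of the $2B$ middle proposals, are as follows:
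\[
p_{1,B},\dots,p_{1,1},\quad
\underbrace{p_{2,1},\dots,p_{2,B},\quad p_{3,B},\dots,p_{3,1}}_{G},\quad
p_{4,1},\dots,p_{4,B}.
\]
An agent $i$ has \emph{type} $x\in[B-1]^4$ if
\[
P^+(i)=G\qquad\text{and}\qquad P^?(i)=\{p_{h,j}: h\in[4],\ j\le x_h\}.
\]
Her uncertainty forms one interval around each end of $G$, as the one-dimensional setting requires:
\[
{-}\cdots{-}\;\underbrace{?\cdots?}_{x_1}\;
\overbrace{\underbrace{?\cdots?}_{x_2}\;{+}\cdots{+}\;\underbrace{?\cdots?}_{x_3}}^{G}\;
\underbrace{?\cdots?}_{x_4}\;{-}\cdots{-}
\]

\paragraph{Coding agents}
Let $\delta=(1,1,-2,0)$. For each $t\in T$ we create two \emph{coding agents}, of types
\[
x^t=(3t_1,\;3t_2,\;3t_3,\;B-3t_1-3t_2-3t_3)\qquad\text{and}\qquad x^t+\delta .
\]
The second one stands for putting $t$ in the matching. Both vectors have positive entries with sum $B$, so each coding agent is uncertain about exactly $B$ proposals. Let $C$ be the set of the $2q$ coding agents. For CLD we will also use \emph{novices}. They have type $(B-1,B-1,B-1,B-1)$, so they are uncertain about more than $B$ proposals.

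For $h\in[4]$, start with the list $L_h=(x^t_h)_{t\in T}$. Then, for each $h\in[3]$ and $v\in[n]$, change one entry $3v$ of $L_h$ to $3v+\delta_h$. The four lists have entries in $[B]$, and their total is still $qB$, since $\delta_1+\delta_2+\delta_3=0$. Define the \emph{tolerance} $d(p_{h,j})$ to be the number of entries of $L_h$ that are at least $j$. Then
\begin{equation}\label{eq:d}
0\le d(p)\le q,\qquad d(p_{h,1})=q,\qquad \sum_{p\in P}d(p)=qB.
\end{equation}
For a multiset $S$ of agents, let $u_S(p)$ be the number of its members who are uncertain about $p$, counted with multiplicity. We say that $S$ \emph{fits} if $u_S(p)\le d(p)$ for all $p\in P$.

\begin{lemma}\label{lem:fit}
\textup{(a)} If $T$ has a perfect matching, then some set of $q$ coding agents fits.
\textup{(b)} If some multiset of at least $q$ agents fits, and each of them is a coding agent or a novice, then $T$ has a perfect matching.
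\end{lemma}

\begin{proof}
(a) Select the agent of type $x^t+\delta$ for each $t$ in the matching, and the agent of type $x^t$ for every other $t\in T$. For each $h$, the $h$th entries of the selected types form $L_h$, up to order. So the selected set $S$ has $u_S=d$.

(b) Let $S$ be the multiset. Each member is uncertain about at least $B$ proposals, so
\[
qB\le |S|\,B\le\sum_{p\in P}u_S(p)\le\sum_{p\in P}d(p)=qB.
\]
Hence $S$ contains no novice, and $u_S=d$. A list over $[B]$ is determined, up to order, by how many of its entries are at least $j$ for each $j\in[B]$. Thus the $h$th entries of the types in $S$ form $L_h$.

Fix $h\in[3]$ and look at the entries not divisible by $3$. In $L_h$ they are the numbers $3v+\delta_h$, one for each $v\in[n]$. In $S$ they are the numbers $3t_h+\delta_h$, one for each member with a type of the form $x^t+\delta$. So the triples $t$ of these members contain each $v$ exactly once in each coordinate $h$, and they form a perfect matching.
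\end{proof}

\paragraph{Balancing agents}
It remains to express the tolerances as majorities. Agent $i$ \emph{sides with $G$} on $p$ if $p$ belongs to both or neither of $P^+(i)$ and $G$. Let $\lead(p)$ be the number of agents who side with $G$ on $p$ minus the number who do not. An agent who has a type adds $1$ to every lead.

\begin{observation}\label{obs:lead}
Suppose that all leads in $I$ are positive, and that every agent of $I'$ with any uncertainty has $P^+(i)=G$. Then $p$ is secured if and only if $\lead(p)>2|N^?(p)|$ in $I'$.
\end{observation}

\begin{proof}
The only correct outcome is $1$ if $p\in G$, and $0$ otherwise. Suppose that in $I'$ there are $a$ agents who side with $G$ on $p$ and $a'$ who do not. The uncertain agents are among the former. So the wrong outcome is impossible exactly when $a'+|N^?(p)|<(a+a')/2$, that is, when $2|N^?(p)|<a-a'$.
\end{proof}

Let $\ell:P\to\mathbb Z$ be a function whose values all have the same parity. Put $r=\max_p|\ell(p)|$, and define the nonnegative integers
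\[
k_p=\frac{r+\ell(p)}2\quad\text{for }p\in G,\qquad
k_p=\frac{r-\ell(p)}2\quad\text{for }p\notin G.
\]
The \emph{balancing set} $Z(\ell)$ consists of agents with no uncertainty: $r$ agents with $P^+=\varnothing$ and, for each $p$, $k_p$ agents with $P^+=\{p\}$ and $k_p$ agents with $P^+=P$. Within $Z(\ell)$, the number who benefit from $p$ minus the number who do not is $2k_p-r$. Hence \emph{$Z(\ell)$ adds exactly $\ell(p)$ to $\lead(p)$}.

Each instance below consists of agents with types and one balancing set with $r\le 3q+1$, so it is one-dimensional and can be built in polynomial time. Its leads are positive, and before and after any modification all uncertain agents have $P^+(i)=G$. Thus Observation~\ref{obs:lead} always applies.

\begin{theorem}\label{thm:EAP}
On one-dimensional instances, \textup{EAP} is \textup{NP}-complete, also when $\lambda=|P|$.
\end{theorem}

\begin{proof}
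Take $N=C\cup Z(2d+1-2q)$ and $\kappa=q$. Then $\lead(p)=2d(p)+1$, and education does not change this. By Observation~\ref{obs:lead}, all proposals are secured if and only if the set $S$ of uneducated coding agents fits. The budget allows exactly those sets $S\subseteq C$ with $|S|\ge q$. By Lemma~\ref{lem:fit}, one of them fits if and only if $T$ has a perfect matching.
\end{proof}

For DAP, we must also rule out the removal of balancing agents.

\begin{theorem}\label{thm:DAP}
On one-dimensional instances, \textup{DAP} is \textup{NP}-complete, also when $\lambda=|P|$.
\end{theorem}

\begin{proof}
Take $N=C\cup Z(\ell)$ with $\ell=2d+1-q$, and $\kappa=q$. Then $\lead(p)=2d(p)+1+q$. Removing exactly $q$ coding agents lowers this to $2d(p)+1$, so it secures all proposals if and only if the $q$ remaining coding agents fit. By Lemma~\ref{lem:fit}, this can be achieved if and only if $T$ has a perfect matching.

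We claim that no other removal secures both $b=p_{1,1}\notin G$ and $g=p_{2,1}\in G$. All $2q$ coding agents are uncertain about $b$ and $g$, and $d(b)=d(g)=q$. So on both proposals we start with
\[
\lead(p)-2|N^?(p)|=(3q+1)-4q=1-q.
\]
This quantity must reach $1$, and each removal changes it by $\pm1$. Hence exactly $q$ agents are removed, and each removal raises it on both $b$ and $g$. For a balancing agent, this requires that she benefits from $b$ but not from $g$, that is, $P^+=\{b\}$. But \eqref{eq:d} gives $r=q+1=\ell(b)$, so $k_b=0$ and there is no such agent.
\end{proof}

For CLD, the selection is made by the novices.

\begin{theorem}\label{thm:CLD}
On one-dimensional instances, \textup{CLD} is \textup{NP}-complete, also when $\lambda=|P|$.
\end{theorem}

\begin{proof}
Let $N$ consist of $C$, $q$ novices, and $Z(2d+2u_C+1-3q)$. Then $\lead(p)=2(d(p)+u_C(p))+1$.

Balancing agents cannot delegate, by (D2). Coding agents and novices are certain to reject $p_{1,B}$ and to approve $p_{2,B}$ and $p_{3,B}$. No balancing agent votes this way, so by (D1) nobody can delegate to a balancing agent. Among coding agents and novices, (D1) always holds, and (D2) holds exactly for the arcs from a novice to a coding agent. Thus in a delegation graph each novice freely chooses as her guru either a coding agent or herself, and nobody else delegates.

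Let $S$ be the multiset of the gurus of the $q$ novices. Delegation changes no set $P^+(i)$, and hence no lead, and afterwards $|N^?(p)|=u_C(p)+u_S(p)$. By Observation~\ref{obs:lead}, all proposals are secured if and only if $S$ fits. By Lemma~\ref{lem:fit}, this can be achieved if and only if $T$ has a perfect matching.
\end{proof}

\section{Outlook}

Education, removal and delegation are hard on a line for the same reason: each can be made to select uncertainty sets of equal size under tight tolerances. The uncertain agents need not disagree with one another or with the majority. It is enough that their uncertainty extends to different distances from the ends of one common interval. It would be interesting to see which other ways of assisting voters can express the same selection, since Lemma~\ref{lem:fit} would then apply to them unchanged.

\begin{thebibliography}{9}

\bibitem{ABETT22}
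S.~Alouf-Heffetz, L.~Bulteau, E.~Elkind, N.~Talmon, and N.~Teh.
Better collective decisions via uncertainty reduction.
In \emph{Proceedings of IJCAI-22}, pages 24--30, 2022. Full version: arXiv:2207.04983.

\bibitem{AFLMP23}
G.~Amanatidis, A.~Filos-Ratsikas, P.~Lazos, E.~Markakis, and G.~Papasotiropoulos.
On the potential and limitations of proxy voting: Delegation with incomplete votes.
arXiv:2309.05642, 2023.

\bibitem{BCHKTW15}
R.~van Bevern, J.~Chen, F.~H\"uffner, S.~Kratsch, N.~Talmon, and G.~J. Woeginger.
Approximability and parameterized complexity of multicover by $c$-intervals.
\emph{Information Processing Letters}, 115(10):744--749, 2015.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem{Karp72}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press, 1972.

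\bibitem{ZRZTZ26}
M.~Zhou, Y.~Ran, L.~Zhao, X.~Tu, and Z.~Zhang.
Partial interval multicover is NP-complete even for unit intervals.
arXiv:2610.41182, 2026.

\end{thebibliography}

\end{document}
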